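# A short proof of the phase transition in compressed sensing with horseshoe prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nagano and Hukushima located the recovery boundary of noiseless compressed sensing with horseshoe regularization by the replica method. A short rigorous proof of their result is given here. Above the boundary, the true signal is the unique global minimizer of the nonconvex problem with probability tending to one. Below it, the signal is not even a local minimizer. The recoverable phase is strictly larger than that of $l_1$ regularization at every signal density. The proof consists of two applications of Gordon's escape theorem and a one-dimensional inequality.

## I. Introduction

Compressed sensing (CS) recovers a sparse vector from fewer linear observations than unknowns, usually by minimizing a regularization function over the vectors consistent with the data. For the $l_1$ norm and Gaussian observations, success and failure are separated by the Donoho–Tanner line [1]. The horseshoe (HS) prior [2] shrinks large entries less strongly, but it leads to a nonconvex problem.

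Statistical physics provides predictions for such problems [3–5]. For HS regularization, Nagano and Hukushima [6] derived a phase boundary and found numerically that it improves on the $l_1$ line. They compute a replica-symmetric free energy, expand six saddle point equations around the success solution, and test this solution against one-step replica symmetry breaking. As they point out, the derivation is not rigorous. We know of no earlier proof.

A rigorous approach to CS starts from Gordon's theorem [7] on random subspaces that miss a given set. It was brought to CS by Rudelson and Vershynin [8], made sharp for $l_1$ by Stojnic [9], and developed for general convex functions in Refs. [10,11]. Closest to the present argument are two further papers of Stojnic. In Ref. [12], a converse to Gordon's theorem is obtained by duality. In Ref. [13], Lagrange multipliers reduce the Gaussian width for nonconvex $l_q$ problems to scalar optimizations, whose numerical solution gives one-sided threshold bounds. We borrow both ideas. We also use the standard splitting of a Gaussian vector into a clipped part and a remainder [11,14].

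In this paper, we prove that the boundary of Ref. [6] is exact, without replicas, saddle point equations or a stability analysis. The new step is an explicit choice of Lagrange multiplier at each distance from the true signal. It shows that distant competitors require no more observations than infinitesimally close ones.

Section II defines the model and states the two classical tools we quote. Section III contains the theorem and its proof, Sec. IV a numerical check, and Sec. V a discussion. The one-dimensional calculations are in Appendices A and B.

## II. Problem settings and formulation

### A. Compressed sensing with horseshoe prior

Fix $\alpha,\rho\in(0,1)$, and let $N\to\infty$ with $M/N\to\alpha$. The matrix $X\in\mathbb R^{M\times N}$ has i.i.d. $\mathcal N(0,1/N)$ entries. Independently, $\boldsymbol w_0\in\mathbb R^N$ has i.i.d. entries with law $\rho\,\mathcal N(0,1)+(1-\rho)\delta_0$. The problem is

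$$
\text{minimize}\quad \mathcal H(\boldsymbol w)=\sum_{i=1}^N H(w_i)\quad\text{subject to}\quad X\boldsymbol w=X\boldsymbol w_0, \tag{1}
$$

with the HS regularization

$$
H(w)=\inf_{\lambda>0}\left[\frac{w^2}{2\lambda^2}+\ln(1+\lambda^2)\right]. \tag{2}
$$

This is the function analyzed in Ref. [6]. Up to an additive constant, it is the $\beta\to\infty$ limit of the hierarchical prior in Eqs. (13), (18) and (21) of the arXiv version. It differs from the negative logarithm of the marginal HS density, which equals $-\infty$ at zero [2] and would make (1) degenerate.

The function $H$ is even and continuous, and $H(0)=0$. At $u>0$, the optimal $\lambda$ satisfies $u^2(1+\lambda^2)=2\lambda^4$, and $H'(u)=u/\lambda^2$. Therefore

$$
H'(u)\,[H'(u)+u]=2\qquad(u>0). \tag{3}
$$

In particular, $H'$ decreases on $(0,\infty)$ from $\sqrt2$ to $0$.

### B. Formulation

Let $Z$ and $\xi$ be independent standard Gaussian variables, with density $\varphi$ and upper tail $\Phi(t)=\int_t^\infty\varphi$. Appendix A gives

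$$
\kappa\equiv\frac12\,\mathbb E H'(Z)^2=\frac54-\frac{e^4}{4}\operatorname{erfc}(2)-\frac1{\sqrt\pi}=0.6219\ldots \tag{4}
$$

and

$$
\tfrac35\le\kappa\le\tfrac23,\qquad \mathbb EH(Z)\le1. \tag{5}
$$

Put $m_0=2\Phi$ and $m_k(t)=\mathbb E(|\xi|-t)_+^k$ for $k\ge1$ and $t\ge0$. Differentiation and Gaussian integration by parts give

$$
m_k'=-k\,m_{k-1},\qquad m_{k+1}(t)+t\,m_k(t)=k\,m_{k-1}(t). \tag{6}
$$

Define

$$
\psi(t)=\rho(1+\kappa t^2)+(1-\rho)\,m_2(t),\qquad \alpha_c(\rho)=\min_{t\ge0}\psi(t). \tag{7}
$$

The function $\psi$ is strictly convex and unbounded, with $\psi(0)=1$ and $\psi'(0)<0$. Hence it has a unique minimizer $t_*>0$, and $0<\alpha_c<1$.

We quote two general results. In the first, $\omega(S)=\mathbb E\sup_{\boldsymbol u\in S}\boldsymbol\xi\cdot\boldsymbol u$ is the Gaussian width, where $\boldsymbol\xi\sim\mathcal N(0,I_N)$.

**Gordon's theorem** ([7]; [15], Theorem 9.21 and Proposition 8.1). *Let $S$ be a nonempty subset of the unit sphere of $\mathbb R^N$, and let $G$ be an $n\times N$ standard Gaussian matrix. For $\delta>0$,*

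$$
\mathbb P\left(\inf_{\boldsymbol u\in S}|G\boldsymbol u|\le\frac{n}{\sqrt{n+1}}-\omega(S)-\delta\right)\le e^{-\delta^2/2}. \tag{8}
$$

Thus $\ker G$ misses $S$ with probability tending to one if $\sqrt n-\omega(S)\to\infty$. We always apply this conditionally on $\boldsymbol w_0$, with $\boldsymbol\xi$ independent of $\boldsymbol w_0$. The symbol $o_P(1)$ denotes a quantity tending to zero in probability.

**Uniform law of large numbers** ([16], Example 19.8). *Let $Y_i$ be i.i.d. Suppose that $f_s(Y_1)$ is continuous in a parameter $s$ ranging over a compact interval, and that $\mathbb E\sup_s|f_s(Y_1)|<\infty$. Then $\sup_s|N^{-1}\sum_i f_s(Y_i)-\mathbb Ef_s(Y_1)|\to0$ almost surely.*

The convergence also holds in $L^1$, because the averages of $\sup_s|f_s(Y_i)|$ are uniformly integrable.

## III. Analytical results

In Ref. [6], the recoverable phase is given as the region where some $\hat\chi>0$ satisfies

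$$
\alpha\hat\chi=\rho(\hat\chi+2\kappa)+2(1-\rho)\int_{\sqrt{2/\hat\chi}}^\infty\left(\sqrt{\hat\chi}\,x-\sqrt2\right)^2\varphi(x)\,dx \tag{9}
$$

together with the stability condition

$$
\alpha>\rho+2(1-\rho)\,\Phi\left(\sqrt{2/\hat\chi}\right). \tag{10}
$$

**Theorem.**

*(i) Equations (9) and (10) have a common solution if and only if $\alpha>\alpha_c(\rho)$.*

*(ii) If $\alpha<\alpha_c(\rho)$, then with probability tending to one, $\boldsymbol w_0$ is not a local minimizer of (1).*

*(iii) If $\alpha>\alpha_c(\rho)$, then with probability tending to one, $\boldsymbol w_0$ is the unique global minimizer of (1).*

*(iv) For every $\rho\in(0,1)$, the recovery threshold of $l_1$ regularization is strictly larger than $\alpha_c(\rho)$.*

In the proof we assume $\boldsymbol w_0\ne0$, which holds with probability tending to one.

**Proof of (i).** Put $t=\sqrt{2/\hat\chi}$. Divided by $\hat\chi$, Eq. (9) reads $\alpha=\psi(t)$. By Eq. (6),

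$$
\psi(t)-\rho-2(1-\rho)\Phi(t)=\rho\kappa t^2-(1-\rho)\,t\,m_1(t)=\tfrac12t\,\psi'(t). \tag{11}
$$

So, given Eq. (9), condition (10) means $\psi'(t)>0$. The increasing branch of $\psi$ takes exactly the values above $\alpha_c$. ∎

**Proof of (ii).** Let $K(0)=[-1,1]$ and $K(w)=\{H'(w)/\sqrt2\}$ for $w\ne0$, and form the box $\mathcal K=\prod_iK(w_{0,i})$. The one-sided derivative of $\mathcal H$ at $\boldsymbol w_0$ in a direction $\boldsymbol d$ is $\sqrt2\max_{\boldsymbol v\in\mathcal K}\boldsymbol v\cdot\boldsymbol d$.

If the row space of $X$ misses $\mathcal K$, strict separation gives a vector $\boldsymbol d\in\ker X$ for which this derivative is negative. It therefore suffices to show that the row space misses $S=\{\boldsymbol v/|\boldsymbol v|:\boldsymbol v\in\mathcal K\}$.

Let $\boldsymbol p$ be the point of $t_*\mathcal K$ nearest to $\boldsymbol\xi$, and put $\boldsymbol q=\boldsymbol\xi-\boldsymbol p$. For $\boldsymbol v\in\mathcal K$ we have $(t_*\boldsymbol v-\boldsymbol p)\cdot\boldsymbol q\le0$, so

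$$
\frac{\boldsymbol\xi\cdot\boldsymbol v}{|\boldsymbol v|}\le|\boldsymbol p|+\frac{|\boldsymbol p\cdot\boldsymbol q|}{t_*|\boldsymbol v|}.
$$

The pairs $(p_i,q_i)$ are i.i.d., and

$$
\mathbb Eq_i^2=\psi(t_*)=\alpha_c,\qquad \mathbb Ep_iq_i=-\rho\kappa t_*^2+(1-\rho)\,t_*m_1(t_*)=0,
$$

the last equality by Eq. (11). Since $\mathbb E(p_i+q_i)^2=1$, it follows that $\mathbb Ep_i^2=1-\alpha_c$.

By the law of large numbers, $|\boldsymbol p|/\sqrt N\to\sqrt{1-\alpha_c}$ and $\boldsymbol p\cdot\boldsymbol q/N\to0$ in $L^1$, while $\min_{\mathcal K}|\boldsymbol v|^2/N\to\rho\kappa>0$ in probability. Hence

$$
\omega(S)\le\sqrt N\left(\sqrt{1-\alpha_c}+o_P(1)\right).
$$

By rotation invariance, the row space of $X$ is distributed as the kernel of an $(N-M)\times N$ Gaussian matrix. As $1-\alpha>1-\alpha_c$, Gordon's theorem shows that it misses $S$ with probability tending to one. ∎

For recovery we must exclude competitors at every distance from $\boldsymbol w_0$. The following one-dimensional lemma, proved in Appendix B, gives a bound that does not depend on the distance scale $\sigma$.

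**Lemma.** *Fix $t>0$. For each $\sigma>0$ there are a multiplier $\mu>0$ and a function $f_\sigma$ such that*

$$
2\xi x-x^2-\mu\,[H(w+\sigma x)-H(w)]\le f_\sigma(w,\xi) \tag{12}
$$

*for all real $x,w,\xi$, and*

$$
\mathbb Ef_\sigma(0,\xi)\le m_2(t),\qquad \mathbb Ef_\sigma(Z,\xi)\le1+\kappa t^2. \tag{13}
$$

*Moreover, $\varepsilon_N\equiv\sup_{\sigma>0}|N^{-1}\sum_if_\sigma(w_{0,i},\xi_i)-\mathbb Ef_\sigma(w_{0,1},\xi_1)|$ tends to zero in $L^1$.*

**Proof of (iii).** We must show that $\ker X$ misses

$$
S=\{\boldsymbol d/|\boldsymbol d|:\ \boldsymbol d\ne0,\ \mathcal H(\boldsymbol w_0+\boldsymbol d)\le\mathcal H(\boldsymbol w_0)\}.
$$

Write such a $\boldsymbol d$ as $\sigma\boldsymbol x$ with $\sigma>0$ and $|\boldsymbol x|^2=N\alpha_c$. Take $t=t_*$ and sum Eq. (12) over the coordinates. The terms containing $\mu$ contribute a nonnegative amount to the left side, so Eq. (13) gives

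$$
2\,\boldsymbol\xi\cdot\boldsymbol x-N\alpha_c\le\sum_if_\sigma(w_{0,i},\xi_i)\le N(\alpha_c+\varepsilon_N).
$$

Thus every $\boldsymbol u\in S$ satisfies $\boldsymbol\xi\cdot\boldsymbol u\le\sqrt N\,[\sqrt{\alpha_c}+\varepsilon_N/(2\sqrt{\alpha_c})]$, and

$$
\omega(S)\le\sqrt N\left(\sqrt{\alpha_c}+o_P(1)\right).
$$

As $\alpha>\alpha_c$, Gordon's theorem applies. ∎

**Proof of (iv).** Replace $H$ by $\sqrt2|w|$, so that $\kappa$ becomes $1$. The proof of (ii) is unchanged. By convexity, the Lemma holds with $\mu=\sqrt2\,t/\sigma$ and $f_\sigma(w,\xi)=\operatorname{dist}(\xi,tK(w))^2$, so the proof of (iii) applies as well. The $l_1$ threshold is therefore the minimum of

$$
\psi_1(t)=\psi(t)+\rho(1-\kappa)t^2,
$$

where $\kappa<1$ is the HS value (4). This is the known Donoho–Tanner line [1,11]. Since $\psi_1'(0)<0$, the minimizer $t_1$ is positive, and $\alpha_c\le\psi(t_1)<\psi_1(t_1)$. ∎

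## IV. Numerical check

At $\rho=0.1$, Eq. (7) gives $t_*\approx1.3$ and $\alpha_c\approx0.2728$. This agrees with the transition point $0.272(8)$ used in the finite-size scaling analysis of Ref. [6]. The $l_1$ threshold at the same density is about $0.329$.

## V. Summary and discussion

The HS phase boundary is the minimum of one convex function, Eq. (7). It differs from the $l_1$ boundary only through the constant $\kappa<1$, which explains the improvement at every density. Gordon's theorem gives failure when applied to the row space of $X$ and recovery when applied to its kernel. The conclusion concerns the global minimizer, whereas a stability analysis examines only the neighborhood of the success solution.

Reference [6] also reads off a false-positive rate $2\Phi(\sqrt{2/\hat\chi})$ from its effective single-site problem. By the proof of (i), this equals $2\Phi(t)$ at the larger root of $\psi(t)=\alpha$. Since $\psi<\psi_1$ for $t>0$, it is smaller for HS than for $l_1$ wherever both recover. We make no claim about the meaning of this quantity for a finite system; by (iii), the exact minimizer has no false positives in the recoverable phase. The convergence of message passing is a separate question, which is not treated here.

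## Appendix A: Evaluation of the constants

Equation (3) gives $H'(u)=(\sqrt{u^2+8}-u)/2$ for $u>0$, so

$$
2\kappa=\tfrac52-\tfrac12\,\mathbb E\left[|Z|\sqrt{Z^2+8}\right].
$$

The substitution $v^2=u^2+8$ yields

$$
\mathbb E\left[|Z|\sqrt{Z^2+8}\right]=2e^4\int_{\sqrt8}^\infty v^2\varphi(v)\,dv=\frac4{\sqrt\pi}+e^4\operatorname{erfc}(2).
$$

This proves Eq. (4), where $e^4\operatorname{erfc}(2)=0.2553\ldots$.

Since $H$ is concave on $[0,\infty)$, Jensen's inequality and the choice $\lambda^2=3/4$ in Eq. (2) give

$$
\mathbb EH(Z)\le H\left(\sqrt{2/\pi}\right)\le\frac4{3\pi}+\ln\frac74<1.
$$

## Appendix B: Proof of the Lemma

The idea is to bound $H$ below by a parabola. This multiplies the cost of a zero entry by $1/(1-\theta)$, where $\theta$ measures the curvature. We compensate by raising the threshold from $t$ to some $T$, and then check that the nonzero entries still satisfy their bound.

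### 1. Two elementary bounds

For $0<\theta<1$ and $T>0$, set

$$
\mu=\frac{T^2}{4\theta}+\frac{2\theta}{\sigma^2}. \tag{B1}
$$

Let $x>0$ and $a=H'(\sigma x)$. Equation (3) says that $\sigma x=2/a-a$, so

$$
\frac{d}{dx}\left[\mu H(\sigma x)+\theta x^2\right]=\frac{\sigma aT^2}{4\theta}+\frac{4\theta}{\sigma a}\ge2T.
$$

Hence $\mu H(\sigma x)\ge2T|x|-\theta x^2$ for all real $x$.

Put $h=\xi+w/\sigma$ and $x'=x+w/\sigma$. The left side of Eq. (12) equals $\xi^2+\mu H(w)-(x'-h)^2-\mu H(\sigma x')$. Inserting the parabola and maximizing over $x'$, we find that it is at most

$$
g(w,\xi)=\xi^2+\mu H(w)-h^2+\frac{(|h|-T)_+^2}{1-\theta}. \tag{B2}
$$

In particular, $\mathbb Eg(0,\xi)=m_2(T)/(1-\theta)$. Let $L=-m_2'/m_2=2m_1/m_2$. For any $f_\sigma\le g$, the first inequality in Eq. (13) then follows from

$$
\int_t^TL(s)\,ds\ge-\ln(1-\theta). \tag{B3}
$$

To bound $L$, we use the Cauchy–Schwarz inequality, as in Birnbaum's estimate of Mills' ratio [17]. With Eq. (6), it gives $m_2^2\le m_1m_3=m_1(2m_1-sm_2)$ at each $s\ge0$. Equivalently, $L(L-s)\ge2$, or

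$$
L(s)\ge\tfrac12\left(s+\sqrt{s^2+8}\right). \tag{B4}
$$

### 2. Large scales: $\sigma t>\sqrt2$

Take $\theta=1/2$, $T^2=t^2+7/5$ and $f_\sigma=g$. Since $L(s)\ge s$, the integral in Eq. (B3) is at least $7/10>\ln2$. This settles the zero entries.

For $w=Z$, the variable $h$ is centered Gaussian with variance $V=1+\sigma^{-2}$, and $\mu=T^2/2+V-1$. Also,

$$
4V^2\le(2+t^2)^2\le T^2(3+t^2).
$$

Using $(|h|-T)_+\le h^2/(4T)$, $\mathbb Eh^4=3V^2$ and Eq. (5), we obtain

$$
\mathbb Eg(Z,\xi)\le1+\mu-V+\frac{3V^2}{8T^2}\le\frac{T^2}2+\frac{3+t^2}{10}=1+\frac35t^2\le1+\kappa t^2.
$$

### 3. Small scales: $\sigma t\le\sqrt2$

Put $c=\sqrt{1+\sigma^2}$, and let $\theta$ be the positive solution of

$$
4\theta\nu=\sigma^2t^2,\qquad \nu\equiv c-1+2c\theta. \tag{B5}
$$

Since $\nu\ge2\theta$, we have $\theta\le\sigma t/\sqrt8\le1/2$. Take

$$
\mu=\frac{t^2}{2\theta}=\frac{2\nu}{\sigma^2},
$$

and let $f_\sigma$ be the maximum over $x$ of the left side of Eq. (12).

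*Zero entries.* Equation (B1) holds with

$$
T^2=2t^2-\frac{8\theta^2}{\sigma^2}=t^2+\frac{4\theta(1+2\theta)}{1+c},
$$

where we used $\nu-2\theta=(c-1)(1+2\theta)$. For $0\le s\le T$ we have $\sigma^2s^2\le4$, so $s^2+8\ge c^2s^2$ and Eq. (B4) gives $L(s)\ge(1+c)s/2$. Therefore

$$
\int_t^TL(s)\,ds\ge\theta(1+2\theta)\ge\frac\theta{1-\theta}\ge-\ln(1-\theta),
$$

which is Eq. (B3).

*Nonzero entries.* The substitution $v=w+\sigma x$ gives

$$
f_\sigma(w,\xi)=\xi^2+\mu\,[H(w)-e(w+\sigma\xi)],\qquad e(y)=\min_v\left[H(v)+\frac{(y-v)^2}{2\nu}\right].
$$

Now $H(v)=\int_0^{|v|}H'(u)\,du$ and $(y-v)^2/2\ge\int_{|v|}^\infty(|y|-u)_+\,du$. Hence

$$
e(y)\ge\int_0^\infty\min\left\{H'(u),\frac{(|y|-u)_+}{\nu}\right\}du.
$$

The variable $Z+\sigma\xi$ has the law of $cZ$. We take expectations and bound $\Phi$, which is convex on $[0,\infty)$, below by its tangent at $u$:

$$
\begin{aligned}
\mathbb Ee(cZ)&\ge\int_0^\infty du\int_0^{H'(u)}ds\;2\Phi\left(\frac{u+\nu s}{c}\right)\\
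&\ge\int_0^\infty du\int_0^{H'(u)}ds\left[2\Phi(u)-2\varphi(u)\,\frac{\nu s-(c-1)u}{c}\right]\\
&=\mathbb EH(Z)-\frac{\nu\kappa-(c-1)\,\mathbb E[ZH'(Z)]}{c}.
\end{aligned}
$$

By Eqs. (3) and (5), $\mathbb E[ZH'(Z)]=2-2\kappa\ge\kappa$. The last fraction is thus at most $\kappa(\nu-c+1)/c=2\theta\kappa$, which is the reason for the choice (B5). We conclude that

$$
\mathbb Ef_\sigma(Z,\xi)\le1+2\theta\kappa\mu=1+\kappa t^2.
$$

### 4. Uniformity in the scale

We apply the uniform law of large numbers to the two ranges separately.

For large scales, Eq. (B2) is continuous in $1/\sigma\in[0,t/\sqrt2]$. Its absolute value is at most a constant times $1+w^2+\xi^2$, which is integrable.

For small scales, Eq. (B5) reads $4\theta/(1+c)+8c(\theta/\sigma)^2=t^2$, so $\mu\sigma\to\sqrt2\,t$ as $\sigma\to0$. The quotient $[H(w+\sigma x)-H(w)]/\sigma$ is $\sqrt2$-Lipschitz in $x$ and converges to the directional derivative. Hence, for fixed $w$ and $\xi$, the left side of Eq. (12) extends continuously to $(\sigma,x)\in[0,\sqrt2/t]\times\mathbb R$.

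This expression vanishes at $x=0$ and is at most $2(|\xi|+C)|x|-x^2$, with $C$ depending only on $t$. Its maximum is therefore attained in $|x|\le2(|\xi|+C)$. It follows that $f_\sigma$ extends continuously to $\sigma\in[0,\sqrt2/t]$ and satisfies $0\le f_\sigma\le(|\xi|+C)^2$.

Thus $\varepsilon_N\to0$ in $L^1$. ∎
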